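# What a Coded Dataset Reveals: A Leakage Formula for Coded Federated Learning with Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded federated learning (CFL), a device uploads noisy random combinations of its samples so that the server can stand in for it when it straggles. We determine how much of the raw data such an upload discloses, and which part. The samples are i.i.d. and have $d$ features from a fixed finite set of integers. The features may depend on each other arbitrarily, provided that none can be guessed from the others with probability above a fixed constant less than one. The attacker is computationally unbounded and knows all but $n=O(d\ln d)$ samples. We show that the leakage of the Gaussian-coded features equals, up to $o(d^2\ln d)$, an explicit minimum over the linear subspaces of $\mathbb R^d$. No upload that conveys the Hessian of the regression loss with the same accuracy leaks less, to this order. Away from the transition points of the formula, the attacker learns a fixed linear function of each sample and nothing else, up to $o(d)$ nats. The main tool is an inverse theorem for the entropy of subset sums of arbitrarily dependent, bounded integer vectors.

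## I. Introduction

Slow devices delay federated learning. CFL [2], [3] addresses this for linear regression by giving the server a coded copy of each local dataset. In the stochastic CFL (SCFL) framework of Sun, Shao, Mao, Li and Zhang [1], a device uploads $c$ Gaussian combinations of its $l$ samples, with added noise of variance $\sigma^2$.

The approach relies on the coded data concealing the raw data. Sun et al. test this with an attacker that already holds some raw samples [7], and they measure the reconstruction error as the known fraction grows. They also design contracts that pay devices to add less noise. Their experiment leaves three questions open. How much does the best attacker learn? What does it learn? Could a different code be equally accurate and disclose less?

We answer these questions for discrete features that are never almost determined by one another (Assumption 1). Let $\mathbf x\in\mathbb Z^d$ be one sample, and let $n=O(d\ln d)$ samples be unknown. Up to $o(d^2\ln d)$, the coded features leak

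$$
\Phi(n,\Lambda)=\min_{V\subseteq\mathbb R^d}\Big\{nH(\mathbf x\bmod V)+\frac{\Lambda}{4}\big(d^2-(d-\dim V)^2\big)\Big\} \tag{1}
$$

nats. Here $V$ ranges over linear subspaces, and $\Lambda$ is $\ln\big(cd/(l+\sigma^2)^2\big)$ clipped to $[0,\ln d]$.

The choices $V=\{0\}$ and $V=\mathbb R^d$ give the two counting bounds: the entropy of the data and the capacity of the upload. With dependent features, both can overestimate the leakage by a constant factor.

### A. Related Works

Privacy analyses of CFL use mutual information differential privacy (MI-DP) [1], [3]–[5], and Gaussian sketches have also been analyzed under Rényi differential privacy [6]. These analyses give upper bounds for one entry or one sample when everything else is known. The linear reconstruction attacks of [8] recover one sensitive column from known columns. A sharp transition for reconstructing one target sample under differential privacy is proved in [9].

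The coded features depend on the data only through its Gram matrix, so the closest works concern matrix factorization. Kueng and Tropp [10] recover sign factors from an exact Gram matrix, under a condition that allows about $\sqrt{2d}$ samples. Barbier, Camilli, Ko and Okajima [11] study noisy Gram matrices with i.i.d. entries and $n$ proportional to $d$. They predict a factorization transition from simulations and mean-field theory. Table I compares these settings.

**Table I. Analyses of coded data and Gram matrices.**

| Work | Unknown data | Feature model | Result |
|---|---|---|---|
| [1], [3]–[6] | One entry or sample | Bounded | Upper bounds on leakage |
| [10] | $O(\sqrt d)$ samples | Signs | Exact, efficient recovery |
| [11] | $\Theta(d)$ samples | i.i.d. | Predicted transition |
| This paper | $O(d\ln d)$ samples | Dependent, Assumption 1 | Leakage up to $o(d^2\ln d)$ |

Several ideas in the proofs come from elsewhere.

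- Körner and Marton [12] showed that linear functions of dependent sources govern linear coding.
- Comparing entropies across scales to find a subspace follows Hochman [13], whose inverse theorem concerns independent summands in fixed dimension.
- We use entropy increments of sums [14], pinning [15], Gaussian observations to control covariances [16], and differential inequalities for limiting information [18].
- The one deep result that we import is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [17].

### B. Contributions

- We prove an inverse theorem for random subset sums of bounded integer vectors with an arbitrary joint law (Theorem 1).
- Under Assumption 1 and for $n=O(d\ln d)$, we show that (1) is the leakage of the SCFL coded features. It is also a lower bound for every upload with the same Hessian accuracy. Both statements hold up to $o(d^2\ln d)$ (Theorem 2).
- For $n=\Theta(d\ln d)$, we identify the disclosed information with the samples modulo a minimizing subspace (Theorem 3).
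- We evaluate (1) for features that come in independent blocks. In one example, a small perturbation of the raw data triples the number of samples that are fully disclosed.

### C. Organization

Section II gives the model. Section III states the inverse theorem, and Section IV derives the leakage formula. Section V evaluates it, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

Logarithms are natural, and $L=\ln d$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The class of $\mathbf x$ in $\mathbb R^d/V$ is $\mathbf x\bmod V$. For a matrix, this is taken row by row.

A quantity is *negligible* if it is $o(d^2L)$. Constants $C$ and all $o(\cdot)$ terms depend only on parameters declared fixed. We often use the following maximum-entropy bound: an integer random vector $\mathbf z$ of dimension at most $D$ satisfies

$$
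\mathbb E\|\mathbf z\|^2\le aD\quad\Longrightarrow\quad H(\mathbf z)\le D\ln\big(C(1+a)\big). \tag{2}
$$

## II. System Model

### A. Raw and Coded Data

Fix a set $\mathcal A\subset\mathbb Z$ of size $q\ge2$ and constants $\rho>0$ and $M\ge1$. A device holds i.i.d. samples $\mathbf x_1,\dots,\mathbf x_l\in\mathcal A^d$, which are the rows of $\mathbf X_{\rm all}$. Their common law may vary with $d$ and is known to the attacker.

**Assumption 1.** For every feature $j$ and value $a$, a sample satisfies $\Pr(x_j=a\mid \mathbf x_{-j})\le1-\rho$ almost surely.

This is an unpredictability condition in the spirit of [19]. Any law on $\mathcal A^d$ satisfies it after each feature is independently replaced, with a small fixed probability, by a uniform value.

The coded features of SCFL are

$$
\tilde{\mathbf X}=\mathbf G\mathbf X_{\rm all}+\mathbf N\in\mathbb R^{c\times d}, \tag{3}
$$

where $\mathbf G$ and $\mathbf N$ are secret and have independent $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries. We allow $\sigma=0$.

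### B. Accuracy and Leakage

The Hessian of the device's least-squares loss is $\mathbf X_{\rm all}^{\rm T}\mathbf X_{\rm all}$. It determines how the gradient of a straggler changes with the model.

**Definition 1 (Accuracy).** An upload is any randomized function of $\mathbf X_{\rm all}$. It has accuracy $\nu$ if the off-diagonal Hessian entries can be estimated from it with average mean squared error at most $\nu$. We put

$$\Lambda(\nu)=\min\{L,\max\{0,\ln(d/\nu)\}\}.$$

Given the data, the rows of (3) are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors, where $\boldsymbol\Sigma=\mathbf X_{\rm all}^{\rm T}\mathbf X_{\rm all}+\sigma^2\mathbf I$. Entry $(i,j)$ of $\tilde{\mathbf X}^{\rm T}\tilde{\mathbf X}/c$ has variance $(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)/c$. Hence (3) has accuracy $C\nu_0$, where

$$\nu_0=(l+\sigma^2)^2/c .$$

**Definition 2 (Leakage).** Let $\mathbf X$ consist of the first $n\le l$ samples. The attacker's view $\mathcal O_n$ consists of the upload and $\mathbf x_{n+1},\dots,\mathbf x_l$. The leakage is $I(\mathbf X;\mathcal O_n)$.

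## III. An Inverse Theorem for Subset Sums

Changing one feature on a random set of samples changes a column of the Gram matrix by a weighted sum of those samples. We need the entropy of this sum under the attacker's posterior, where the samples are no longer independent. The next theorem shows that this entropy can be small only if the samples are essentially known modulo a low-dimensional subspace.

**Theorem 1.** Fix $M\ge1$ and $\epsilon\in(0,1)$, and let $d$ be sufficiently large. Suppose that $d'\le d$, $dL/M\le P\le MdL$ and $1\le m_0\le d$. Let $\mathbf B$ be any random $P\times d'$ integer matrix with entries bounded by $M$ in absolute value, and with rows $\mathbf b_i$. Let $\mathcal I$ contain each index independently with probability $m_0/P$, independently of $\mathbf B$.

Then there is a random subspace $V\subseteq\mathbb R^{d'}$, jointly distributed with $\mathbf B$ and spanned by integer vectors with entries bounded by $2M$, such that

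$$
H(\mathbf B\bmod V\mid V)\le\epsilon Pd,\qquad
H\Big(\sum_{i\in\mathcal I}\mathbf b_i\,\Big|\,\mathcal I\Big)\ge\frac{\mathbb E\dim V}{2}\ln m_0-\epsilon dL .
$$

*Proof.* See Appendix A. ∎

The bound on the spanning vectors gives $H(V)\le Cd^2$, so describing $V$ has negligible cost.

## IV. Theoretical Analysis

Throughout this section, Assumption 1 holds and $n\le MdL$. All error terms are uniform in the law of the samples and in $n,l,c,\sigma$.

### A. Entropy of the Quantized Gram Matrix

Let $\mathbf S=\mathbf X^{\rm T}\mathbf X$. For a power of four $t\in[1,d]$, define

$$\mathbf Q_{n,t}=\big(\lfloor S_{ij}/\sqrt t\rfloor\big)_{i<j}.$$

These quantizers are nested. Given $\Lambda\in[0,L]$, let $t(\Lambda)$ be the largest power of four not exceeding $de^{-\Lambda}$, and write $\mathbf Q=\mathbf Q_{n,t(\Lambda)}$.

**Lemma 1.** For every subspace $V$,

$$
H(\mathbf Q,\mathbf X\bmod V)\le nH(\mathbf x\bmod V)+\frac\Lambda4\big(d^2-(d-\dim V)^2\big)+O(d^2\ln L).
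$$

*Proof.* The matrix $\mathbf X\bmod V$ determines the quadratic form $\mathbf S$ on $V^\perp$. Given this matrix, the vector $\mathbf s$ of off-diagonal entries therefore lies in an affine space of dimension at most

$$D_V=\tfrac12\big(d^2-(d-\dim V)^2+d\big).$$

The total variance of $\mathbf s$ is at most $Cnd^2$. For a standard Gaussian vector $\mathbf z$ and $t=t(\Lambda)$, the Gaussian capacity bound gives

$$
I(\mathbf s;\mathbf s+\sqrt t\,\mathbf z\mid\mathbf X\bmod V)\le\frac{D_V}2\ln\Big(1+\frac{Cnd^2}{tD_V}\Big)\le\frac{D_V\Lambda}2+O(d^2\ln L).
$$

Finally, $H(\mathbf Q\mid\mathbf s+\sqrt t\,\mathbf z)\le Cd^2$ by (2). ∎

**Lemma 2.** $H(\mathbf Q)\ge\Phi(n,\Lambda)-o(d^2L)$.

*Proof.* See Appendix B. The proof finds one subspace that bounds both the entropy gained by adding samples and the entropy gained by refining the quantizer. ∎

**Lemma 3.** For the upload (3) and $\Lambda=\Lambda(\nu_0)$, we have $I(\mathbf X;\mathcal O_n)\le H(\mathbf Q)+o(d^2L)$.

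*Proof.* See Appendix C. ∎

### B. Privacy-Performance Tradeoff

**Theorem 2.** Let Assumption 1 hold and $n\le\min\{l,MdL\}$. Every upload with accuracy $\nu$ satisfies

$$I(\mathbf X;\mathcal O_n)\ge\Phi(n,\Lambda(\nu))-o(d^2L).$$

The coded features (3) satisfy

$$I(\mathbf X;\mathcal O_n)=\Phi(n,\Lambda(\nu_0))+o(d^2L).$$

*Proof.* Suppose the accuracy is at most $C\nu$, and take $\Lambda=\Lambda(\nu)$. If $\nu\le d$, the attacker subtracts the contribution of the known samples and estimates $\mathbf S$ with average mean squared error $O(t(\Lambda))$. If $\nu>d$, the estimate $\mathbb E\mathbf S$ has error $O(n)=O(L\,t(\Lambda))$. In both cases (2) gives

$$H(\mathbf Q\mid\mathcal O_n)=O(d^2\ln L). \tag{4}$$

Since $\mathbf Q$ is a function of $\mathbf X$, Lemma 2 gives both lower bounds. Lemmas 1 and 3 give the upper bound. ∎

**Remark 1 (Optimality and the role of noise).** To leading order, the Gaussian code of [1] has the least leakage among all uploads of its accuracy. It achieves this for every law satisfying Assumption 1, without knowing the law. The leakage depends on $c$ and $\sigma^2$ only through $\Lambda(\nu_0)$. In particular, it is negligible when $c\le l^2/d$, even without noise. This is an average-case statement and does not imply differential privacy.

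The minimizer in (1) also tells us what is disclosed.

**Theorem 3.** Let Assumption 1 hold, fix $\epsilon\in(0,1)$, and let $\epsilon dL\le n\le\min\{l,MdL\}$.

1. For any upload with accuracy $\nu$ and any minimizer $V$ for $\Phi(n,\Lambda(\nu))$,
$$H(\mathbf X\bmod V\mid\mathcal O_n)=o(nd).$$
2. Suppose $\{0\}$ is such a minimizer, as it is whenever $n\le\Lambda(\nu)d/(4\ln q)$. An attacker that is also shown a uniformly random $\epsilon$-fraction of the entries of $\mathbf X$ then recovers all but an expected $o(1)$ fraction of its entries.
3. Consider the upload (3). Let $n_\pm=\lfloor(1\pm\epsilon)n\rfloor$, with $n_+\le l$, and let $V_\pm$ be minimizers for $\Phi(n_\pm,\Lambda(\nu_0))$. For every $i\le n$,
$$
H(\mathbf x_i\bmod V_+\mid\mathcal O_n)=o(d),\qquad I(\mathbf x_i;\mathcal O_n)\le H(\mathbf x\bmod V_-)+o(d).
$$

*Proof.* 1) By Lemmas 1 and 2, $H(\mathbf X\bmod V\mid\mathbf Q)$ is negligible. Now use (4).

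2) A coset of $V$ contains at most $q^{\dim V}$ points of $\mathcal A^d$, because some $\dim V$ coordinates parametrize it. Hence $H(\mathbf x)-H(\mathbf x\bmod V)\le\dim V\ln q$. The second term of (1) is at least $\Lambda d\dim V/4$, which proves the sufficient condition.

Now reveal the entries of $\mathbf X$ in a uniformly random order. The conditional entropies of successive entries are nonincreasing, and by part 1 they sum to $o(nd)$. After $\epsilon nd$ entries they are $o(1)$. The error probability of the most likely guess is at most the conditional entropy.

3) Put $\iota_k=I(\mathbf x_k;\mathcal O_k)$ and $e_k=H(\mathbf x_k\bmod V_+\mid\mathcal O_k)$. By symmetry among the samples, $\iota_k$ is nonincreasing and $e_k$ is nondecreasing. The chain rule and part 1, applied with $2M$, give

$$(n_+-n)e_n\le\sum_{k\le n_+}e_k=o(nd).$$

The leakage with $n$ unknown samples is $\sum_{k\le n}\iota_k$. Theorem 2 therefore gives

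$$
(n-n_-)\iota_n\le\Phi(n,\Lambda)-\Phi(n_-,\Lambda)+o(nd)\le(n-n_-)H(\mathbf x\bmod V_-)+o(nd).\qquad\blacksquare
$$

**Remark 2 (The upload acts as a linear map).** Suppose one subspace $V$ is a minimizer at both $n_-$ and $n_+$. Then, up to $o(d)$ nats, the view determines $\mathbf x_i\bmod V$ and carries no further information about $\mathbf x_i$. This holds however nonlinear the dependence among the features is.

## V. Evaluation of the Leakage

**Proposition 1.** Suppose a sample consists of $d/b$ independent copies of a block $\mathbf y\in\mathcal A^b$. Then

$$
\Phi(n,\Lambda)=\min_{V_0\subseteq\mathbb R^b}\Big\{\frac{nd}{b}H(\mathbf y\bmod V_0)+\frac{\Lambda d^2}{4}\Big(1-\Big(1-\frac{\dim V_0}{b}\Big)^2\Big)\Big\}.
$$

*Proof.* Product subspaces give the upper bound. For the lower bound, write $V=\ker\mathbf A$. Row operations make $\mathbf A$ block lower triangular, with diagonal blocks $\mathbf A_a$ that have full row rank or are empty. Conditioning on the earlier blocks gives $H(\mathbf A\mathbf x)\ge\sum_aH(\mathbf A_a\mathbf y)$. Also, $\dim V=\sum_a\dim\ker\mathbf A_a$. Since $u\mapsto1-(1-u)^2$ is concave, the objective of $V$ is at least the average of the displayed objectives of the spaces $\ker\mathbf A_a$. ∎

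### A. Independent Features

For $b=1$, the leakage is $\min\{ndH(y),\Lambda d^2/4\}$ to leading order. The counting bounds are tight in this case.

### B. Correlated Pairs

Let $\mathbf y=(y,y')$, where $y$ is a uniform sign and, independently, $y'=-y$ with probability $\gamma=0.01$. Otherwise $y'=y$. Let $h_\gamma$ be the binary entropy of $\gamma$. Among nonzero linear functions of $\mathbf y$, the difference $y-y'$ has the least entropy, namely $h_\gamma+\gamma\ln2$. Hence

$$
\Phi=\min\Big\{\frac{nd}2(h_\gamma+\ln2),\ \ \frac{nd}2(h_\gamma+\gamma\ln2)+\frac{3\Lambda d^2}{16},\ \ \frac{\Lambda d^2}4\Big\}.
$$

For $\Lambda=\Theta(L)$, Theorem 3 gives the three phases in Table II. The counting bounds alone would predict a single transition, near $n=0.67\Lambda d$.

**Table II. Disclosure per sample, up to $o(d)$ nats (thresholds rounded).**

| $n/(\Lambda d)$ | Disclosed |
|---|---|
| Below $0.55$ | The whole sample |
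| Between $0.55$ and $1.99$ | Only the differences $y-y'$ |
| Above $1.99$ | Nothing |

### C. Effect of Perturbing the Raw Data

If $\gamma=0$, the averages of the paired coded columns are sufficient statistics. They form an upload (3) with $d/2$ independent features and noise variance $\sigma^2/2$. Full disclosure then ends at $n=\Lambda d/(8\ln2)\approx0.18\Lambda d$.

Flipping one percent of the duplicated features thus triples the range of full disclosure. Formula (1) at $\gamma=0$ would give $3\Lambda d/(8\ln 2)$, so this example also shows that Assumption 1 cannot simply be dropped.

## VI. Conclusions

For i.i.d. samples satisfying Assumption 1 and $n=O(d\ln d)$, formula (1) gives the leakage of Gaussian-coded features up to $o(d^2\ln d)$. It is the least leakage compatible with the same Hessian accuracy, and its minimizer describes what the attacker learns.

**Limitations and future works.** The formula is informative when $n$ is of order $d\ln d$ and $\nu\le d^{1-\Omega(1)}$. We give no convergence rate, and the attacks are not shown to be efficient. The upper bounds cover the coded features only. Coded labels and training gradients can disclose more, although the lower bounds remain valid. Continuous features and polynomial-time attackers are natural next cases.

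## Appendix A: Proof of Theorem 1

For a random vector $\mathbf u\in\mathbb R^{d'}$ and side information $\mathcal F$, define

$$R_t(\mathbf u\mid\mathcal F)=I(\mathbf u;\mathbf u+\sqrt t\,\mathbf z\mid\mathcal F),$$

where $\mathbf z$ is an independent standard Gaussian vector. Let $k=\lceil d^{\epsilon/20}\rceil$ and $\omega_t=R_t-R_{kt}$. We use two properties.

**(P1)** *Further conditioning cannot increase $\omega_t$.* Obtain the coarse observation by adding noise to the fine one. Then $\omega_t$ is the entropy of the fine observation given the coarse one and $\mathcal F$, minus a constant.

**(P2)** *If $\mathbb E\|\mathbf u-\mathbf u'\|^2\le Ctd$, then $|R_t(\mathbf u\mid\mathcal F)-R_t(\mathbf u'\mid\mathcal F)|\le C'd$.* By the chain rule, the difference is at most $h(\mathbf u-\mathbf u'+\sqrt{2t}\,\mathbf z)-h(\sqrt t\,\mathbf z)$. The Gaussian maximum-entropy bound finishes the argument.

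Put $\mathbf v=\sum_{i\in\mathcal I}\mathbf b_i$. If $m_0<k^9$, take $V=\mathbb R^{d'}$. Otherwise let $a_*$ be the largest integer with $k^{a_*+8}\le m_0$. Telescoping gives

$$H(\mathbf v\mid\mathcal I)\ge\sum_{a=1}^{a_*}\omega_{k^{a+1}}(\mathbf v\mid\mathcal I).$$

Choose the index $a$ with the smallest term, and set $m=k^a$ and $t=km$. We have $a_*\le20/\epsilon$ and $a_*\ln k\ge\ln m_0-9\ln k$. It therefore suffices to find $V$ with

$$
H(\mathbf B\bmod V\mid V)=o(Pd),\qquad\omega_t(\mathbf v\mid\mathcal I)\ge\tfrac12\,\mathbb E\dim V\,\ln k-o(dL). \tag{5}
$$

**Step 1: Nearly independent partial sums.** Label the rows independently of each other and of $\mathbf B$. Label $0$ has probability $(m_0-k^3m)/P$, and each label $1,\dots,2k^7$ has probability $m/P$. The remaining probability, which is $1-o(1)$, gives no label. Let $\mathbf w_b$ be the sum of the rows with label $b$.

Let $\mathcal F_0$ consist of the labels, $\sum_i\mathbf b_i$ and $\mathbf w_0$. Entropies given $\mathcal F_0$ are invariant under permutations of the positive labels. Every sum of rows has entropy at most $CdL$.

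The numbers $g_p=H(\mathbf w_{p+1}\mid\mathcal F_0,\mathbf w_1,\dots,\mathbf w_p)$ are nonincreasing. So some $p\le k^7$ satisfies

$$g_p-g_{p+k^3}\le CdL/k^4\le d/k^3 .$$

Define

$$\mathcal F_1=(\mathcal F_0,\mathbf w_1,\dots,\mathbf w_p),\qquad \mathbf s=\sum_{b=p+1}^{p+k^3}\mathbf w_b,\qquad \mathbf w=\mathbf w_{p+k^3+1}.$$

Realize $\mathcal I$ as the set of rows with labels $0,p+1,\dots,p+k^3$. Then $\mathbf v=\mathbf w_0+\mathbf s$, and (P1) gives $\omega_t(\mathbf v\mid\mathcal I)\ge\omega_t(\mathbf s\mid\mathcal F_1)$.

Let $H_\mu$ be the entropy, given $\mathcal F_1$, of a sum of $\mu$ distinct $\mathbf w_b$ with $b>p$. By telescoping, some $1\le\mu\le k^2$ satisfies $H_{\mu+1}-H_\mu\le CdL/k^2\le d/k$. Group the terms of $\mathbf s$ into $k$ sums $\mathbf a_1,\dots,\mathbf a_k$ of $\mu$ terms each and a remainder $\mathbf a_0$. Write $\mathbf a=(\mathbf a_0,\dots,\mathbf a_k)$. With all entropies conditioned on $\mathcal F_1$, and for $1\le i\le k$,

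$$
H(\mathbf a_i+\mathbf w)\le H(\mathbf a_i)+\frac dk,\qquad
\sum_{i=0}^kH(\mathbf a_i)-H(\mathbf a)\le d,\qquad
I(\mathbf a;\mathbf w)\le\frac d{k^3}. \tag{6}
$$

The second bound holds because the $k^3$ terms of $\mathbf s$ have total correlation at most $k^3(g_p-g_{p+k^3})$, and grouping and summing cannot increase it. The third holds because $I(\mathbf a;\mathbf w)\le g_p-g_{p+k^3}$.

Subtract from $\mathbf w$ the $\mathcal F_0$-measurable vector $(m/P)\sum_i\mathbf b_i$. This changes no conditional entropy and ensures $\mathbb E\|\mathbf w\|^2\le Cmd$.

**Step 2: Adding correlated copies.** Let $\mathcal F_2=(\mathcal F_1,\mathbf a)$ and $\tau=2mL$. Put $\mathbf y=\mathbf w+\sqrt\tau\,\mathbf z'$, with fresh standard Gaussian noise $\mathbf z'$. Draw $\mathbf w'=(\mathbf w'_1,\dots,\mathbf w'_k)$ i.i.d. from the law of $\mathbf w$ given $(\mathbf y,\mathcal F_2)$, and set $\mathbf s'=\sum_i\mathbf w'_i$.

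Given $\mathcal F_1$, each triple $(\mathbf a,\mathbf y,\mathbf w'_i)$ has the law of $(\mathbf a,\mathbf y,\mathbf w)$. Conditionally on $\mathcal F_1$, we thus have

$$
I(\mathbf a;\mathbf w')\le I(\mathbf a;\mathbf y)+\sum_iI(\mathbf a;\mathbf w'_i\mid\mathbf y)\le(k+1)I(\mathbf a;\mathbf w)\le d .
$$

The sum $\mathbf s+\mathbf s'$ is a function of $(\mathbf a_0,\mathbf a_1+\mathbf w'_1,\dots,\mathbf a_k+\mathbf w'_k)$. Hence (6) gives

$$
I(\mathbf w';\mathbf s+\mathbf s')\le H(\mathbf a_0)+\sum_{i=1}^kH(\mathbf a_i+\mathbf w'_i)-H(\mathbf a\mid\mathbf w')\le3d .
$$

It follows that $h(\mathbf s+\mathbf s'+\sqrt t\,\mathbf z)\le h(\mathbf s+\sqrt t\,\mathbf z\mid\mathbf w')+3d$, and so

$$R_t(\mathbf s+\mathbf s'\mid\mathcal F_1)\le R_t(\mathbf s\mid\mathcal F_1)+3d .$$

Moreover, $\mathbb E\|\mathbf s'\|^2\le Ck^2md=Cktd$. Using (P2) at scale $kt$, then (P1), then (P2) again, we obtain

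$$
\omega_t(\mathbf s\mid\mathcal F_1)\ge\omega_t(\mathbf s+\mathbf s'\mid\mathcal F_1)-Cd\ge\omega_t(\mathbf s'\mid\mathcal F_2)-Cd\ge R_t(\mathbf s'\mid\mathcal F_2)-C'd. \tag{7}
$$

**Step 3: A determinant bound.** Let $\mathbf K_y=\operatorname{Cov}(\mathbf w\mid\mathbf y,\mathcal F_2)$, and define

$$\Psi(\mathbf y)=k\,\mathbb E[\mathbf w\mid\mathbf y,\mathcal F_2]+\sqrt{t/\tau}\;\mathbf y .$$

Conditional independence of the copies gives $\mathbb E\|\mathbf s'-\Psi\|^2\le Ctd$.

The Jacobian of $\Psi$ is $(k/\tau)\mathbf K_y+\sqrt{t/\tau}\,\mathbf I$. Thus $\Psi$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism. We also have $h(\mathbf y\mid\mathcal F_2)\ge\frac{d'}2\ln(2\pi e\tau)$, and adding independent noise cannot decrease entropy. A change of variables and (P2) yield

$$
R_t(\mathbf s'\mid\mathcal F_2)\ge\mathbb E\ln\det\Big(\mathbf I+\sqrt{\frac k{2L}}\,\frac{\mathbf K_y}m\Big)-Cd. \tag{8}
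$$

**Step 4: Passing to the average row covariance.** Call a row *used* if its label lies in $\{0,\dots,p+k^3\}$. Let $\mathcal F_3$ consist of:

- the indices and labels of the used rows;
- the sums $\mathbf w_0,\dots,\mathbf w_{p+k^3}$ and $\sum_i\mathbf b_i$;
- the observation $\mathbf T=\sqrt s\,\mathbf B+\mathbf Z$, where $\mathbf Z$ is a standard Gaussian matrix.

Let $\mathbf C$ be the covariance of $\mathbf B$ given $\mathcal F_3$, with $d'\times d'$ blocks $\mathbf C_{ii'}$. The standard Gaussian-channel identity $\frac{d}{ds}\mathbb E\operatorname{tr}\mathbf C=-\mathbb E\|\mathbf C\|_{\rm F}^2$ lets us choose $s\in[1/L,2/L]$ with $\mathbb E\|\mathbf C\|_{\rm F}^2\le CPdL$. For this $s$,

$$I(\mathbf B;\mathcal F_3)\le Ck^7dL+CsPd=o(Pd). \tag{9}$$

For an unused row $i$, let $\xi_i$ indicate the label $p+k^3+1$. Given $\mathcal F_3$, the $\xi_i$ are i.i.d., independent of $\mathbf B$, and have mean $\theta=(1+o(1))m/P$. The sum of all unused rows is $\mathcal F_3$-measurable. So the covariance of $\mathbf w$ given $\mathcal F_3$ and all labels is

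$$\mathbf K=\sum_{i,i'\text{ unused}}(\xi_i-\theta)(\xi_{i'}-\theta)\mathbf C_{ii'} .$$

Put

$$\bar{\mathbf C}=\frac{\mathbb E[\mathbf K\mid\mathcal F_3]}{m}=\frac{1+o(1)}P\sum_{i\text{ unused}}\mathbf C_{ii}.$$

The centered diagonal terms of $\mathbf K$ and the terms of distinct unordered pairs are uncorrelated. Therefore

$$\mathbb E\|\mathbf K/m-\bar{\mathbf C}\|_{\rm F}^2\le2\theta m^{-2}\,\mathbb E\|\mathbf C\|_{\rm F}^2\le CdL/m .$$

Let $\kappa=e^{-\sqrt L}$, and let $r$ count the eigenvalues of $\bar{\mathbf C}$ that are at least $\kappa$. By the Hoffman–Wielandt inequality, $\mathbf K/m$ has at least $r-4\kappa^{-2}\|\mathbf K/m-\bar{\mathbf C}\|_{\rm F}^2$ eigenvalues that are at least $\kappa/2$. Since $m\ge k$, the expected loss is $o(d)$.

With probability $1-o(1)$, at most $2m$ rows contribute to $\mathbf w$. This event is $\mathcal F_2$-measurable. On it, we can realize $\mathbf y$ by summing those rows of $\mathbf T/\sqrt s$, centering, and adding independent noise. The law of total covariance then gives $\mathbf K_y\succeq\mathbb E[\mathbf K\mid\mathbf y,\mathcal F_2]$. Since $\ln\det$ is increasing and concave, (7) and (8) imply

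$$\omega_t(\mathbf v\mid\mathcal I)\ge\tfrac12\,\mathbb Er\,\ln k-o(dL). \tag{10}$$

**Step 5: From small variance to exact linear relations.** We use the following form of the reverse Minkowski theorem [17].

> There is an absolute constant $C_0$ with this property. If $d\ge2$, a Euclidean lattice $\mathcal L$ has rank at most $d$, and every sublattice of $\mathcal L$ has determinant at least one, then $\sum_{\mathbf u\in\mathcal L}\exp(-C_0(\ln d)^2\|\mathbf u\|^2)\le3/2$.

By Poisson summation, the same bound holds for every translate of $\mathcal L$.

Fix the value of $\mathcal F_3$. Let $\boldsymbol\Pi$ project onto the eigenspaces of $\bar{\mathbf C}$ with eigenvalues below $\kappa$, and put

$$\|\mathbf u\|_*^2=\|\mathbf u\|^2+\kappa^{-1}\|\boldsymbol\Pi\mathbf u\|^2 .$$

In this norm, the conditional variances of the unused rows sum to at most $CPd$.

Choose a sublattice $\Gamma\subseteq\mathbb Z^{d'}$ that minimizes $\det_*(\Gamma)L^{-2\operatorname{rank}\Gamma}$, where the zero lattice has value one. Let $V$ be its span. Minimality has three consequences:

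- $\Gamma=V\cap\mathbb Z^{d'}$;
- $\det_*\Gamma\le L^{2d}$;
- in the quotient norm, every rank-$j$ sublattice of $\mathbb Z^{d'}/\Gamma$ has determinant at least $L^{2j}$.

Apply the theorem to the quotient lattice scaled by $L^{-2}$. Gibbs' inequality then gives, for every integer random vector $\mathbf b$ with finite variance,

$$H(\mathbf b\bmod V)\le\ln\tfrac32+C_0L^{-2}\,\mathbb E\|\mathbf b-\mathbb E\mathbf b\|_*^2 .$$

Sum this over the unused rows. The expected number of used rows is $o(P)$, so $H(\mathbf B\bmod V\mid\mathcal F_3)=o(Pd)$. Since $V$ is $\mathcal F_3$-measurable, (9) gives the first part of (5).

The space $V$ meets the range of $\boldsymbol\Pi$ in dimension at least $\dim V-r$. The ordinary determinant of an integer lattice is at least one. Hence $\det_*\Gamma\ge\kappa^{-(\dim V-r)/2}$, and

$$\dim V\le r+4d\ln L/\sqrt L=r+o(d).$$

Together with (10), this gives the second part of (5).

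Finally, replace $V$ by the span of its integer vectors with entries bounded by $2M$. This preserves congruence between possible rows and does not increase the dimension, so both bounds still hold. ∎

## Appendix B: Proof of Lemma 2

Suppose the lemma fails by a fixed multiple of $d^2L$ along a sequence of instances. We may assume $n/(dL)\to\alpha_0$ and $\Lambda/L\to\beta_0$. Both limits are positive, since otherwise $\Phi$ is negligible.

Fix a nonprincipal ultrafilter on the sequence. All limits and $o(\cdot)$ terms below are taken along it. Define

$$
f(\alpha,\beta)=\lim\frac{H(\mathbf Q_{\lfloor\alpha dL\rfloor,\,t(\beta L)})}{d^2L},\qquad\Phi_0=\lim\frac{\Phi(n,\Lambda)}{d^2L}.
$$

Adding $u$ samples changes the entropy by at most $ud\ln q+Cd^2$. Refining the quantizer from $t'$ to $t$ adds at most $\frac14d^2\ln(t'/t)$. So $f$ is nonnegative and Lipschitz. We will show that, almost everywhere in $(0,\infty)\times(0,1)$,

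$$\alpha_0\,\partial_\alpha f+\beta_0\,\partial_\beta f\ge\Phi_0 . \tag{11}$$

Integrating along almost every line parallel to $(\alpha_0,\beta_0)$, and using continuity, then gives $f(\alpha_0,\beta_0)\ge\Phi_0$. This is the desired contradiction.

**Step 1: Subspaces modulo which samples are known.** Fix $\beta$ and $t=t(\beta L)$, and write $\mathbf Q^\alpha=\mathbf Q_{\lfloor\alpha dL\rfloor,t}$. Let $A$ be a set of indices among the first $\lfloor\alpha dL\rfloor$ samples. Consider discrete random subspaces $U$, one for each instance, that may depend arbitrarily on the data. We say that $U$ *explains $A$ at level $\alpha$* if

$$H(U)+H(\mathbf X_A\bmod U\mid\mathbf Q^\alpha,U)=o(d^2L).$$

This property is preserved by intersecting two such subspaces and by shrinking $A$.

It is also preserved by lowering the level to $\alpha'<\alpha$, provided that $A$ is kept. To see this, let $\mathbf X_{\rm new}$ be the removed samples, and put $Z=(U,\mathbf X_A\bmod U)$. Then

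$$H(Z\mid\mathbf Q^{\alpha'},\mathbf X_{\rm new})\le H(Z\mid\mathbf Q^\alpha)+Cd^2 .$$

Independence of the samples gives $I(Z;\mathbf X_{\rm new}\mid\mathbf Q^{\alpha'})\le H(U)$. So $H(Z\mid\mathbf Q^{\alpha'})$ is negligible.

Fix an integer $K$, and let $\boldsymbol\zeta$ be uniform on $\{1,\dots,K\}^d$. For a subspace $V$, put

$$w(V)=H(\boldsymbol\zeta\bmod V),\qquad\varphi(V)=d-\dim V+w(V).$$

Both $d-\dim V$ and $w(V)$ are nonincreasing in $V$. For $V\subseteq V'$ and any random $\mathbf u\in\mathcal A^d$,

$$H(\mathbf u\bmod V\mid\mathbf u\bmod V')\le w(V)-w(V')+Cd/K. \tag{12}$$

Indeed, replacing $\mathbf u$ by $\mathbf u+\boldsymbol\zeta$, with $\boldsymbol\zeta$ independent, cannot decrease the left side. The entropy of $\mathbf u+\boldsymbol\zeta$ modulo $V'$ is at least $w(V')$. Modulo $V$, it is at most $w(V)+I(\mathbf u;\mathbf u+\boldsymbol\zeta)\le w(V)+Cd/K$.

Write $\bar\varphi(U)=\lim\mathbb E\varphi(U)/d$. Let $\delta(p,\alpha)$ be the supremum of $\bar\varphi(U)$ over all $U$ that explain a fixed set of $\lfloor pdL\rfloor$ samples at level $\alpha$. This function is bounded and nonincreasing in both arguments. Hence

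$$\delta_0(\alpha)=\lim_{p\downarrow0}\delta(p,\alpha)$$

is nonincreasing. For each $\beta$, all but countably many $\alpha$ are continuity points of $\delta_0$ for every $K$. By the theorems of Rademacher and Fubini, it suffices to prove (11) at such points where $f$ is differentiable.

**Step 2: A subspace independent of the newest samples.** Fix $\epsilon>0$. Take $p$ small enough that

$$\delta(2p,\alpha)\ge\delta_0(\alpha)-\epsilon,\qquad\delta_0(\alpha-p)\le\delta_0(\alpha)+\epsilon .$$

Call the first $\lfloor(\alpha-p)dL\rfloor$ samples *old*. Let $A'$ index the remaining samples at level $\alpha$, and let $A$ index $\lfloor pdL\rfloor$ old ones. Choose $\hat U$ that explains $A\cup A'$ at level $\alpha$, with $\bar\varphi(\hat U)\ge\delta_0(\alpha)-2\epsilon$.

Draw $U$ from the conditional law of $\hat U$ given the old samples, using fresh randomness. Then $U$ and the old samples are jointly independent of $\mathbf X_{A'}$. Both $U$ and $\hat U$ explain $A$ at level $\alpha-p$, and so does their intersection. Consequently,

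$$\bar\varphi(U\cap\hat U)\le\bar\varphi(\hat U)+3\epsilon=\bar\varphi(U)+3\epsilon. \tag{13}$$

With $\mathbf x$ an independent sample, define

$$
\chi=\lim\frac{H(\mathbf x\bmod U\mid U)}d,\qquad\psi=\lim\frac{\mathbb E[d^2-(d-\dim U)^2]}{4d^2}.
$$

Averaging (1) over $U$ gives

$$\alpha_0\chi+\beta_0\psi\ge\Phi_0. \tag{14}$$

**Step 3: The gain from adding samples.** Write $\mathbf Q=\mathbf Q^\alpha$. Apply (12) to each sample in $A'$, conditionally on $(U,\hat U)$, with the pair $U\cap\hat U\subseteq\hat U$. By (13), and because $\hat U$ explains $A'$,

$$H(\mathbf X_{A'}\bmod U\mid\mathbf Q,U)\le(3\epsilon+C/K)|A'|d+o(d^2L).$$

Independence gives $H(\mathbf X_{A'}\bmod U\mid U)=(\chi+o(1))|A'|d$. The difference of these two entropies is at most $I(\mathbf X_{A'};\mathbf Q)+H(U)$. Since

$$H(\mathbf Q)\ge I(\mathbf X_{A'};\mathbf Q)+H(\mathbf Q^{\alpha-p})-Cd^2,$$

we obtain

$$f(\alpha,\beta)-f(\alpha-p,\beta)\ge p(\chi-3\epsilon-C/K). \tag{15}$$

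**Step 4: The gain from refining the quantizer.** Fix $0<\eta<\beta$. Let $\mathbf Q'$ be the coarser quantization at $t'=t((\beta-\eta)L)$.

As a function of $U$, choose a set $J$ of $\dim U$ coordinates onto which $U$ projects bijectively. Order the features with $J$ first. Let $J_j$ be the set of elements of $J$ that precede $j$, so that

$$\sum_j|J_j|=\tfrac12\big(d^2-(d-\dim U)^2-\dim U\big). \tag{16}$$

Let $\mathbf q_j$ consist of the entries of $\mathbf Q$ indexed by the pairs $\{i,j\}$ with $i\in J_j$. Let $\mathbf Q_{-j}$ consist of the entries not involving $j$. The chain rule gives

$$H(\mathbf Q)-H(\mathbf Q')\ge\sum_jH(\mathbf q_j\mid\mathbf Q',\mathbf Q_{-j},J). \tag{17}$$

We bound one term. The argument applies to any sequence $j=j(d)$, so the bound is uniform in $j$.

*Creating a subset sum.* By Assumption 1, given $\mathbf x_{-j}$ there are two values of $x_j$ that each have conditional probability at least $\rho/q$. We can therefore generate feature $j$ of each sample in $A'$ as follows. Mark the sample with probability $2\rho/q$, independently of all other features and samples. If it is marked, choose fairly between the two values. Otherwise use the residual law. Given $\mathbf X$, the marks are taken independent of $(U,\hat U)$.

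Let $R$ be the set of the first $P=\lfloor\rho|A'|/q\rfloor$ marked samples. These exist with probability $1-o(1)$. On the exceptional event, take any $P$-subset of $A'$, make no switch below, and take $V_j=\mathbb R^{J_j}$. This costs $o(dL)$ in the term being bounded.

For $i\in R$, let $\Delta_i\ne0$ be the change in feature $j$ caused by switching to the other value. Let $\mathcal I\subseteq R$ contain each element independently with probability $t'/P$. Switching the samples in $\mathcal I$ preserves the joint law of $(\mathbf X,J)$. We may thus evaluate the $j$-th term of (17) on the switched data.

The switch leaves $\mathbf Q_{-j}$ unchanged. It adds $\sum_{i\in\mathcal I}\Delta_i\mathbf x_{i,-j}$ to the off-diagonal part of column $j$ of $\mathbf S$. The signs of the $\Delta_i$ are conditionally independent and fair, so this vector has mean squared norm at most $Ct'd$.

Let $\mathcal F$ consist of $J$, $\mathbf Q_{-j}$, the marks, the $\Delta_i$, and column $j$ of $\mathbf S$ before the switch. Let $\mathbf b_i$ be $\Delta_i\mathbf x_i$ restricted to $J_j$, and put $\mathbf v=\sum_{i\in\mathcal I}\mathbf b_i$.

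By (2), the switched $\mathbf Q'$ has entropy at most $Cd$ given $\mathcal F$. Given $\mathcal F$ and the switched $\mathbf q_j$, the vector $\mathbf v$ takes at most $t^{|J_j|/2}$ values. Therefore

$$H(\mathbf q_j\mid\mathbf Q',\mathbf Q_{-j},J)\ge H(\mathbf v\mid\mathcal F,\mathcal I)-\tfrac12\mathbb E|J_j|\ln t-o(dL). \tag{18}$$

Given $\mathcal F$, the set $\mathcal I$ is independent of the matrix $\mathbf B$ with rows $\mathbf b_i$. Apply Theorem 1 for each value of $\mathcal F$, with a tolerance that tends to zero slowly. This gives $V_j\subseteq\mathbb R^{J_j}$ such that $H(\mathbf B\bmod V_j\mid\mathcal F,V_j)$ is negligible and

$$H(\mathbf v\mid\mathcal F,\mathcal I)\ge\tfrac12\mathbb E\dim V_j\,\ln t'-o(dL). \tag{19}$$

*The space $V_j$ is almost all of $\mathbb R^{J_j}$.* Let $\tilde V\subseteq\mathbb R^d$ be its preimage under the coordinate projection. We have $H(\tilde V)\le Cd^2$ and $H(\mathcal F\mid\mathbf Q)=O(dL)$, and the $\Delta_i$ are nonzero and contained in $\mathcal F$. Hence, with $W=\hat U\cap\tilde V$, the quantity

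$$H(W)+H(\mathbf X_R\bmod W\mid\mathbf Q,R,W)$$

is negligible.

The set $R$ is correlated with the data only through feature $j$. Redraw this feature in every sample of $A'$ from its law given the other features. This changes the displayed entropy by $O(dL)$ and makes the data independent of $R$. Then permute the samples to move $R$ to a fixed set, which preserves both their law and their Gram matrix. As $H(R)=O(dL)$, the subspace $W$ explains that fixed set at level $\alpha$. It follows that

$$\bar\varphi(\hat U\cap\tilde V)\le\delta_0(\alpha)\le\bar\varphi(\hat U)+2\epsilon .$$

Since $U$ projects onto $\mathbb R^{J_j}$,

$$
\begin{aligned}
|J_j|-\dim V_j&=\dim U-\dim(U\cap\tilde V)\\
&\le[\dim U-\dim(U\cap\hat U)]+[\dim\hat U-\dim(\hat U\cap\tilde V)].
\end{aligned}
$$

By (13) and the preceding bound, the expectation is at most $(5\epsilon+o(1))d$. Combine this with (16)–(19), using $\ln(t'/t)=\eta L+O(1)$ and $\ln t'\le L$. The result is

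$$f(\alpha,\beta)-f(\alpha,\beta-\eta)\ge\eta\psi-3\epsilon. \tag{20}$$

**Step 5: Conclusion.** Take $\epsilon=\eta^2$ and $p\le\eta$. Then (14), (15) and (20) give

$$
\alpha_0\frac{f(\alpha,\beta)-f(\alpha-p,\beta)}p+\beta_0\frac{f(\alpha,\beta)-f(\alpha,\beta-\eta)}\eta\ge\Phi_0-C\eta-\frac CK .
$$

Letting $\eta\to0$ and then $K\to\infty$ proves (11). ∎

## Appendix C: Proof of Lemma 3

If $n\le d\sqrt L$, then $H(\mathbf X)$ is negligible. So assume $l\ge n>d\sqrt L$, and put $\lambda=l+\sigma^2$.

By Assumption 1, each feature has conditional variance at least $\rho/2$ given the others. Fix all columns of $\mathbf X_{\rm all}$ but one. The squared distance from the remaining column to their span has conditional mean at least $\rho(l-d)/2$. It is a projection quadratic form in independent bounded entries, so its conditional variance is at most $Cl$.

By Chebyshev's inequality and a union bound, all $d$ squared distances exceed $\rho l/4$ with probability $1-O(d/l)$. Their reciprocals are the diagonal entries of $(\mathbf X_{\rm all}^{\rm T}\mathbf X_{\rm all})^{-1}$. Since also $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$, the event

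$$\mathcal G=\{\operatorname{tr}\boldsymbol\Sigma^{-1}\le Cd/\lambda\}$$

has probability $1-o(1)$.

On $\mathcal G$, at most $Cd/L$ eigenvalues of $\boldsymbol\Sigma^{-1}$ exceed $L/\lambda$. Let $\mathbf U$ hold the corresponding orthonormal eigenvectors, and obtain $\hat{\mathbf U}$ by rounding its entries to multiples of $d^{-2}$. Let $\boldsymbol\Pi$ project onto the orthogonal complement of the columns of $\hat{\mathbf U}$. Then $\|\boldsymbol\Pi\mathbf U\|\le1/d$, and so

$$\|\boldsymbol\Pi\boldsymbol\Sigma^{-1}\boldsymbol\Pi\|\le2L/\lambda .$$

Let $\mathcal E$ record whether $\mathcal G$ holds. If it does, $\mathcal E$ also records $\hat{\mathbf U}$, the product $\mathbf S\hat{\mathbf U}$, the diagonal of $\mathbf S$, and the other entries of $\mathbf S$ rounded down to multiples of $\sqrt{\nu_0}/L$.

The first three of these items contain $O(d^2/L)$ numbers, each with $d^{O(1)}$ possible values. Since $t(\Lambda)\le\max\{\nu_0,1\}$, each rounded entry has $O(L)$ possible values given $\mathbf Q$. Hence $H(\mathcal E\mid\mathbf Q)=O(d^2\ln L)$.

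Take two datasets in $\mathcal G$ with the same known samples and the same $\mathcal E$. The difference $\mathbf D=\boldsymbol\Sigma-\boldsymbol\Sigma'$ satisfies $\mathbf D=\boldsymbol\Pi\mathbf D\boldsymbol\Pi$ and $\|\mathbf D\|_{\rm F}^2\le d^2\nu_0/L^2$. The symmetrized Kullback–Leibler divergence between the laws of their uploads is

$$
\frac c2\operatorname{tr}\big(\mathbf D\boldsymbol\Sigma^{-1}\mathbf D\boldsymbol\Sigma'^{-1}\big)\le\frac c2\cdot\frac{d^2\nu_0}{L^2}\cdot\frac{4L^2}{\lambda^2}=2d^2 .
$$

By convexity of the divergence, on $\mathcal G$ the upload carries at most $2d^2$ nats about $\mathbf X$ given $\mathbf Q$, $\mathcal E$ and the known samples. The complement of $\mathcal G$ contributes $o(nd)$. Thus

$$I(\mathbf X;\mathcal O_n)\le H(\mathbf Q)+H(\mathcal E\mid\mathbf Q)+2d^2+o(nd)=H(\mathbf Q)+o(d^2L).\qquad\blacksquare$$
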